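# On the Number of Facets of the Cycle Polytope of Almost Every Binary Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the cycle polytope of almost every binary matroid on $n$ labelled elements has at least $(cn)^{n/2}$ facets, where $c>0$ is a constant. A bound of the same form holds, with probability tending to one, for the binary group polyhedron of $m$ random parity equations in $n$ unknowns, provided $m/n$ stays away from 0 and 1. For such systems we also determine, up to a factor $e^{O(n)}$, how many inequalities in the original variables are needed to solve all minimization problems with weights in $[1,2]$ to within $\varepsilon n$, for every $\varepsilon$ between $1/n$ and 1.

## 1. INTRODUCTION

For a zero-one matrix $M$ with $m$ rows and $n$ columns and a vector $b\in\{0,1\}^m$, put
$$S:=\{x\in\{0,1\}^n\mid Mx\equiv b \pmod 2\},\qquad P(M,b):=\operatorname{conv}S.$$
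Then $P(M):=P(M,0)$ is the *cycle polytope* of the matroid represented by $M$, and $P(mC_2,M,b):=P(M,b)+\mathbb R^n_+$ is the *binary group polyhedron*, cf. Gomory [10].

Barahona and Grötschel [1] showed that the trivial and the cocircuit inequalities describe $P(M)$ exactly when the matroid has no $F_7^*$, $R_{10}$ or $M(K_5)^*$ minor. There are at most $3^n+2n$ such inequalities. For arbitrary binary matroids they reduced the description of $P(M)$ to that of the facets at one vertex. Further facets were found by Grötschel and Truemper [11]. One may therefore ask whether some larger system, still of exponential size, describes most cycle polytopes, or at least approximates them arbitrarily well.

We shall see that neither is possible. Call a polyhedron $Q\subseteq\mathbb R^n$ an *$\varepsilon$-accurate relaxation* if $P(M,b)\subseteq Q$ and
$$\inf\{wx\mid x\in Q\}\ \ge\ \min\{wx\mid x\in P(M,b)\}-\varepsilon n\qquad\text{for all } w\in[1,2]^n.$$
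Let $M$ and $b$ be uniformly random, with $m/n$ bounded away from 0 and 1. Our main result, Theorem (5.1), says that with probability tending to one the smallest number of inequalities defining an $\varepsilon$-accurate relaxation lies between
$$(c/\varepsilon)^{n/2}\quad\text{and}\quad(81/\varepsilon)^{n/2},$$
simultaneously for all $\varepsilon\in[1/n,1]$.

The upper bound is valid for every compact convex subset of the unit cube. In this range, then, a typical $P(M,b)$ is as hard to approximate as such a set can be. The case $\varepsilon=1/n$ yields $(cn)^{n/2}$ facets. We know of no earlier superexponential bound for typical binary matroids. Lower bounds for extended formulations cannot give one, since they never exceed the number of vertices.

The closest earlier results concern the convex hull of *independent* random 0/1-vectors. Bárány and Pór [2], building on [5], obtained $(cn/\log n)^{n/4}$ facets. Gatzouras, Giannopoulos and Markoulakis [9] obtained $(cn/\log n)^{n/2}$, and Friedland [8] obtained $(cn)^{n/2}$. Specially constructed 0/1-polytopes can have $n^{n-o(n)}$ facets (Castillo and Ferroni [3]). From [2] we take the comparison with two level sets of the entropy. From [8] we take the position of these levels and the separate treatment of inequalities that cut deeply.

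The proofs for independent points use union bounds over halfspaces that might miss the sample. Those estimates are not available for $S$: even the halfspace $x_1\ge1$ misses $S$ with probability at least $2^{-O(n)}$. We replace them by a deterministic volume inequality, proved in Section 4. It allows us to examine one point at a time and to tolerate a failure probability $e^{-cn}$ with arbitrarily small $c$. Sections 2 and 3 provide estimates of that strength.

Throughout, $\delta\in(0,\frac12)$ is fixed, $\delta n\le m\le(1-\delta)n$, the entries of $M$ and $b$ are independent fair bits, and $n$ is large. Constants depend only on $\delta$, and all estimates are uniform in $m$. We write $\oplus$ for addition modulo 2, $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. Set
$$h(t):=-t\ln t-(1-t)\ln(1-t),\qquad H(z):=\sum_i h(z_i),$$
and define $p\in(0,\frac12)$ by $nh(p)=m\ln2$. Note that $p$ is bounded away from 0 and $\frac12$.

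## 2. THE SOLUTIONS IN A HAMMING BALL

For 0/1-vectors, the words *independent*, *rank* and *span* refer to affine dependence over $GF(2)$. A set of rank $r$ is contained in $S$ with probability $2^{-mr}$. We show that dependent sets contribute little inside a Hamming ball of radius slightly greater than $pn$.

Let $p<\beta<\frac12$ and $D:=\{x\in\{0,1\}^n\mid \sum x_i\le\beta n\}$. If the coordinates are drawn independently with mean $\beta$, each point of $D$ has probability at least $e^{-nh(\beta)}$. For two such vectors $x,x'$ and a fixed $y$, each coordinate of $x\oplus x'\oplus y$ has mean at least $2\beta(1-\beta)$. By Hoeffding's inequality this vector lies in $D$ with probability at most $\exp(-2n\beta^2(1-2\beta)^2)$. We fix $\beta-p$ to be a sufficiently small constant and obtain a constant $c_1\in(0,1)$ with
$$|\{(x,x')\in D^2\mid x\oplus x'\oplus y\in D\}|\le4^me^{-4c_1n}\qquad\text{for all }y.\tag{2.1}$$

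Call a measure $\sigma$ on $D$ *admissible* if its total mass is at most 1 and each point has mass at most $2^{-m}$. For $x^1,\dots,x^r\in D$, let $Z$ be the number of points of $D$ in their span. The chain argument in the next proof is due to Guruswami, Håstad and Kopparty [12].

**(2.2) LEMMA.** *Let $\sigma$ be admissible and $1\le r\le c_1n$. Then*

(a) $\sigma^r\{Z>r\}\le e^{-3c_1n}$,

(b) $\sigma^r\{Z>4^dr\}\le2^ne^{-3c_1dn}$ *for every integer $d\ge1$.*

*Proof.* For $I\subseteq\{1,\dots,r\}$ let $x^I$ be the sum modulo 2 of the $x^i$, $i\in I$.

(a) If $Z>r$, then $x^I\in D$ for some $I$ with $|I|\ge3$. Fix $I$ and all the vectors except two with indices in $I$, and apply (2.1). There are at most $2^r\le e^{c_1n}$ sets $I$.

(b) We claim that a family of more than $4^dr$ subsets of $\{1,\dots,r\}$ has members $I_0,\dots,I_d$ such that each $G_i:=I_i\triangle I_0$, $i\ge1$, contains two indices outside $G_1\cup\dots\cup G_{i-1}$.

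This is clear for $d=0$. For $d\ge1$ the family has more than $r+1$ members, so by the Sauer–Shelah lemma it has all four traces on some pair of indices. Find $I_0,\dots,I_{d-1}$ by induction among the members with the most frequent trace, and let $I_d$ have the complementary trace. This proves the claim.

If $Z>4^dr$, apply the claim to $\{I\mid x^I\in D\}$. With $y:=x^{I_0}$ we get $y\oplus x^{G_i}\in D$ for $i=1,\dots,d$. There are at most $2^n2^{rd}$ choices of $y,G_1,\dots,G_d$. For a fixed choice, sum first over the two new vectors of $G_d$, which occur in no earlier condition, then over those of $G_{d-1}$, and so on. By (2.1) each step contributes a factor at most $e^{-4c_1n}$. ∎

Let $\tilde S$ be the random set that contains each 0/1-vector with probability $2^{-m}$, all choices being stochastically independent.

**(2.3) LEMMA.** *There is a constant $c_2\in(0,c_1]$ with the following property. If $B\subseteq D$, $\Lambda\ge\max\{n,2^{-m}|B|\}$ and $j\le c_2n$, then*
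$$\sum_{(x^1,\dots,x^j)\in B^j}\bigl|\Pr[x^1,\dots,x^j\in S]-\Pr[x^1,\dots,x^j\in\tilde S]\bigr|\le\Lambda^je^{-c_1n}.$$

*Proof.* A tuple of rank $r$ contributes nothing if it has only $r$ distinct entries, and at most $2^{-mr}$ otherwise. In the second case choose $r$ positions carrying a basis. This basis has $Z>r$, and the other entries can be chosen in at most $Z^{j-r}$ ways.

Let $\sigma$ give mass $2^{-m}/\Lambda$ to each point of $B$. This measure is admissible, and the sum is at most
$$\sum_r\binom jr\Lambda^r\int_{Z>r}Z^{j-r}\,d\sigma^r\ \le\ (2\Lambda)^j\max_r\int_{Z>r}\max\{1,Z/n\}^j\,d\sigma^r.$$
Put $d_0:=\lceil1/c_1\rceil$. By Lemma (2.2) the last integral is at most
$$4^{d_0j}e^{-3c_1n}+\sum_{d\ge d_0}4^{(d+1)j}e^{-2c_1dn}.$$
This is less than $2^{-j}e^{-c_1n}$ if $c_2$ is small enough. ∎

**(2.4) COROLLARY.** *There is a constant $c_3\in(0,1)$ such that the following holds uniformly for $B\subseteq D$, where $\lambda:=2^{-m}|B|$ and $X:=|B\cap S|$.*

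(a) *If $\lambda\le c_3n$, then $\Pr[X=0]=(1+o(1))e^{-\lambda}$.*

(b) *If $0<\gamma\le\frac12$, $\Lambda\ge\max\{\lambda,4\gamma^{-4}n\}$ and $n\ge n_0(\delta,\gamma)$, then $\Pr[\,|X-\lambda|>\gamma\Lambda\,]\le e^{-c_3n}$.*

*Proof.* Choose $0<a\le\min\{c_2,c_1/2\}$ with $(e/a)^a\le e^{c_1/2}$. Put $c_3:=a/10$ and $\tilde X:=|B\cap\tilde S|$.

(a) Let $L:=\lfloor an\rfloor$. By the Bonferroni inequalities, $\Pr[X=0]$ lies between the partial sums of $\sum_j(-1)^j\,\mathbb E\binom Xj$ that end at $L-1$ and at $L$. By Lemma (2.3) with $\Lambda=n$, replacing $X$ by $\tilde X$ changes these sums by at most
$$e^{-c_1n}\sum_{j\le L}n^j/j!\le e^{-c_1n}(e/a)^{an}\le e^{-c_1n/2}.$$
The sums for $\tilde X$ are within $\lambda^L/L!\le e^{-L}$ of $\Pr[\tilde X=0]=(1+o(1))e^{-\lambda}$. Both errors are $o(e^{-\lambda})$.

(b) Let $L$ be the largest even integer with $(2/\gamma)^L\le e^{an}$. Then $L\le an$. For $t:=\sqrt{L/\Lambda}\le1$ we have $\mathbb Ee^{\pm t(\tilde X-\lambda)}\le e^{\lambda t^2}\le e^L$. Together with $y^L\le(L/et)^Le^{t|y|}$ this gives $\mathbb E(\tilde X-\lambda)^L\le2(L\Lambda)^{L/2}$. Expanding the power and using Lemma (2.3), we obtain
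$$\mathbb E(X-\lambda)^L\le2(L\Lambda)^{L/2}+(2\Lambda)^Le^{-c_1n}.$$
By Markov's inequality the probability in question is at most
$$2(\gamma/2)^L+(2/\gamma)^Le^{-c_1n}\le(8\gamma^{-2}+1)e^{-an}.\qquad∎$$

It will be important that $c_3$ does not depend on $\gamma$.

## 3. POINTS OUTSIDE AND NEARLY INSIDE $P(M,b)$

Choose a constant $\kappa>0$ so small that $J:=[p-4\kappa,p+4\kappa]$ is bounded away from 0 and $\frac12$, and that the numbers $w_-:=h'(p+4\kappa)$ and $w_+:=h'(p-4\kappa)$ satisfy
$$w_+\le2w_-,\qquad(p+4\kappa)w_+\le\beta w_-.$$
For $z\in J^n$ put
$$w(z):=\nabla H(z),\qquad Y(x):=w(z)(x-z),\qquad B(z):=\{x\in\{0,1\}^n\mid Y(x)\le0\}.$$
The entries of $w(z)$ lie in $[w_-,w_+]$, so $B(z)\subseteq D$. The product measure on $\{0,1\}^n$ with mean $z$ is
$$\mu_z(x)=e^{-H(z)-Y(x)}.\tag{3.1}$$

We use the Berry–Esseen theorem in the following form. Under any product measure whose means are bounded away from 0 and 1, the distribution function of $Y$ is within $O(n^{-1/2})$ of the normal one with the same mean and variance. In particular, $Y$ falls in any given unit interval with probability $O(n^{-1/2})$. Hence
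$$|B(z)|=e^{H(z)}\,\mathbb E_{\mu_z}[e^Y;\,Y\le0]=O(e^{H(z)}/\sqrt n).$$

Set $\eta:=c_3/100$ and
$$\alpha:=m\ln2+\tfrac32\ln n-A_0.$$
Here the constant $A_0$ is so large that $\lambda(z):=2^{-m}|B(z)|\le\eta n$ whenever $z\in J^n$ and $H(z)\le\alpha+1$.

Fix $u\in[-\kappa,\kappa]^n$ and let $s$ run through $[p-2\kappa,p+2\kappa]$. Then $H(s\mathbf 1+u)$ crosses the interval $[\alpha,\alpha+1]$ at speed at most $w_+n$. By Fubini's theorem we can therefore fix an $s$ in this range such that, with
$$\Omega_i:=s\mathbf 1+(1+i\eta)[-\kappa,\kappa]^n\subseteq J^n\quad(i=0,1,2,3),$$
the set $W:=\{z\in\Omega_0\mid\alpha\le H(z)\le\alpha+1\}$ has volume at least $(2\kappa)^n/(w_+n)$.

**(3.2) LEMMA.** *With probability $1-o(1)$, the set $U:=\{z\in W\mid B(z)\cap S=\emptyset\}$ has volume at least $e^{-2\eta n}(2\kappa)^n$.*

*Proof.* By Corollary (2.4)(a),
$$\mathbb E\operatorname{vol}U=(1+o(1))\int_We^{-\lambda(z)}dz\ge(1+o(1))e^{-\eta n}\operatorname{vol}W.$$
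For $z,z'\in W$, formula (3.1) gives
$$|B(z)\cap B(z')|\le e^{\alpha+1}\sum_x\sqrt{\mu_z(x)\mu_{z'}(x)}\le e^{\alpha+1-\|z-z'\|^2/2}.$$
The second step uses $\sqrt{tt'}+\sqrt{(1-t)(1-t')}\le\sqrt{1-(t-t')^2}$ in each coordinate.

If $\|z-z'\|^2\ge\sqrt n$, it follows that $2^{-m}|B(z)\cap B(z')|=o(1)$. Corollary (2.4)(a), applied to $B(z)\cup B(z')$, then yields
$$\Pr[z,z'\in U]=(1+o(1))e^{-\lambda(z)-\lambda(z')}.$$
The remaining pairs have measure at most $n^{-n/4}e^{O(n)}$, which is negligible compared with $(\mathbb E\operatorname{vol}U)^2\ge e^{-O(n)}$. Thus $\mathbb E(\operatorname{vol}U)^2\le(1+o(1))(\mathbb E\operatorname{vol}U)^2$, and Chebyshev's inequality completes the proof. ∎

We next show that a point of slightly greater entropy is very likely to be nearly inside $P(M,b)$. Let
$$K:=\{u\in\Omega_3\mid H(u)\ge\alpha\}.$$

**(3.3) LEMMA.** *There is a constant $A_1>0$ such that every $z\in\Omega_2$ with $H(z)\ge\alpha+A_1$ satisfies*
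$$\Pr[\,z\notin(1-\eta)P(M,b)+\eta K\,]\le e^{-c_3n/2}.$$

*Proof.* We select a linear number of solutions and show that their barycenter is close to $z$ in two norms. Put $\gamma:=\eta^2\kappa/10$ and $\Lambda:=4\gamma^{-4}n$.

Let $V$ be the variance of $Y$ under $\mu_z$. For fixed $A$ and large $n$, the Berry–Esseen theorem gives
$$\mu_z\{-A\le Y\le0\}=(A+O(1))/\sqrt{2\pi V},$$
where the $O(1)$ does not depend on $A$. The same estimate holds conditionally on $x_i=1$, since this changes the mean and variance of $Y$ by $O(1)$.

Let $\nu$ be $\mu_z$ conditioned on $-A\le Y\le0$. Fix the constant $A$ so large that this event has probability at least $n^{-1/2}$ and that $|\nu\{x_i=1\}-z_i|\le\gamma$ for all $i$. By (3.1),
$$2^m\Lambda\,\nu(x)\le4\gamma^{-4}e^{A+A_0-A_1}\le1$$
if $A_1$ is large. In particular, $\nu$ is admissible.

Form a set $B$ by including each $x$ with probability $2^m\Lambda\nu(x)$, independently of the other choices and of $(M,b)$. Put $S':=B\cap S$.

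*The maximum norm.* Let $B_i:=\{x\in B\mid x_i=1\}$. By Chernoff's bound, with probability at least $1-e^{-n}$ all the numbers $2^{-m}|B|$ and $2^{-m}|B_i|$ are within $\gamma\Lambda$ of their means. Condition on such a $B$ and apply Corollary (2.4)(b) with $2\Lambda$ in place of $\Lambda$. Except with probability $(n+1)e^{-c_3n}$,
$$\bigl||S'|-\Lambda\bigr|\le3\gamma\Lambda,\qquad\bigl||B_i\cap S|-z_i\Lambda\bigr|\le4\gamma\Lambda\quad\text{for all }i.$$
The barycenter $\bar x$ of $S'$ then satisfies
$$|\bar x_i-z_i|\le10\gamma=\eta^2\kappa\qquad\text{for all }i.\tag{3.4}$$

*The Euclidean norm.* An independent set $\{x^1,\dots,x^r\}$ lies in $S'$ with probability $\Lambda^r\prod_l\nu(x^l)$. Suppose that a property of $r$-sets has $\nu^r$-measure at most $q$ for every $r$. Then some independent subset of $S'$ has this property with probability at most $q\sum_r\Lambda^r/r!=qe^\Lambda$. We use this observation twice.

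First, by Lemma (2.2)(b) there is a constant $d$ such that, except with probability $e^{-n}$, every subset of $S'$ of rank $r\le c_1n$ has at most $4^dr$ elements. Since $|S'|\le2\Lambda=O(n)$, subsets of larger rank $r$ also have $O(r)$ elements. By a theorem of Edmonds [6], a matroid in which every set of rank $r$ has at most $kr$ elements is a union of $k$ independent sets. So $S'$ can be partitioned into $O(1)$ independent sets.

Second, let $v$ be a unit vector and let $\mu'$ be the product measure proportional to $e^{vx}\mu_z(x)$. Its means are bounded away from 0 and 1. By Hoeffding's lemma and the Berry–Esseen theorem,
$$\mathbb E_\nu e^{v(x-z)}=\mathbb E_{\mu_z}e^{v(x-z)}\cdot\frac{\mu'\{-A\le Y\le0\}}{\mu_z\{-A\le Y\le0\}}\le C$$
for a constant $C\ge1$. A $\frac12$-net of at most $5^n$ unit vectors now gives, for $r\le n+1$,
$$\nu^r\Bigl\{\bigl\|\textstyle\sum_l(x^l-z)\bigr\|>Rn\Bigr\}\le5^nC^{n+1}e^{-Rn/2}.$$
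Take the constant $R$ large. Then, except with probability $e^{-n}$, the sum of $x-z$ over any independent subset of $S'$ has norm at most $Rn$.

Adding over the classes of the partition and dividing by $|S'|\ge n$, we get
$$\|\bar x-z\|\le C',\tag{3.5}$$
where $C'$ does not depend on $A_1$.

*Conclusion.* Define $u$ by $z=(1-\eta)\bar x+\eta u$. By (3.4), $u\in\Omega_3$. Since $Y\le0$ on $S'$, we have $w(z)(u-z)\ge0$. As $h''$ is bounded on $J$, Taylor's formula and (3.5) give $H(u)\ge H(z)-O((C'/\eta)^2)$. So $u\in K$ if $A_1$ is large. The total failure probability is at most $(n+1)e^{-c_3n}+3e^{-n}\le e^{-c_3n/2}$. ∎

## 4. A VOLUME INEQUALITY FOR POLYHEDRA

This section is deterministic. An inequality that only grazes a level set of $H$ removes little of its volume. We show that the points removed by all the other inequalities can be pushed to a higher level with a controlled loss of volume, however many such inequalities there are. The first lemma is a finite form of the monotone interpolation used by McCann [13].

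**(4.1) LEMMA.** *Let $g_1,\dots,g_N$ be affine functions, let $\varphi$ be a real function on a set $X\subseteq\mathbb R^n$, and let $t_j$ maximize $\varphi+g_j$ on $X$. Let $j(z)$ be the least index maximizing $g_j(z)$. Then the map $z\mapsto(1-\eta)z+\eta t_{j(z)}$ multiplies the volume of every measurable set by $(1-\eta)^n$.*

*Proof.* The map is a homothety on each set where $j(z)$ is constant, so it suffices to prove that it is injective. Let $j=j(z)<l=j(z')$ and $g:=g_j-g_l$. Then $g(z)\ge0>g(z')$. Adding the inequalities $(\varphi+g_j)(t_j)\ge(\varphi+g_j)(t_l)$ and $(\varphi+g_l)(t_l)\ge(\varphi+g_l)(t_j)$ gives $g(t_j)\ge g(t_l)$. Hence $g$ takes different values at the images of $z$ and $z'$. ∎

**(4.2) LEMMA.** *Let $Q$ be defined by $N$ linear inequalities, let $a\in\mathbb R$ and $T>0$, and let $F\subseteq\{z\in\Omega_1\setminus Q\mid H(z)\ge a\}$ be measurable. Then there is a measurable set*
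$$G\subseteq(1-\eta)\{z\in\Omega_1\mid H(z)\ge a+\eta T\}+\eta K,$$
*disjoint from $(1-\eta)Q+\eta K$, such that*
$$\operatorname{vol}F\le N(\pi eT/n)^{n/2}+(1-\eta)^{-2n}\operatorname{vol}G.$$

*Proof.* Write the inequalities as $f_j(x)\le0$. For each $j$ such that $f_j$ is positive somewhere on $\Omega_1$, let $y_j$ maximize $H$ on $\{z\in\Omega_1\mid f_j(z)\ge0\}$. Call $j$ *shallow* if $H(y_j)<a+T$, and *deep* otherwise.

Since $h''\le-4$, every $z\in\Omega_1$ with $f_j(z)\ge0$ satisfies $H(z)\le H(y_j)-2\|z-y_j\|^2$. Thus the points of $F$ violating a given shallow inequality lie in a ball of radius $\sqrt{T/2}$, whose volume is at most $(\pi eT/n)^{n/2}$. Let $F'$ be the set of points of $F$ that violate no shallow inequality. Each of them violates a deep one.

For deep $j$ there is a Lagrange multiplier $\tau_j\ge0$ such that $y_j$ maximizes $H+\tau_jf_j$ on $\Omega_1$. We may take $\tau_j>0$.Indeed, if $\tau_j=0$, then $y_j$ is the upper corner of $\Omega_1$. It remains the maximizer for small positive $\tau_j$, because all partial derivatives of $H$ are at least $w_-$.

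Apply Lemma (4.1) to $F'$, using the deep indices, with $\varphi=H$, $g_j=\tau_jf_j$ and $t_j=y_j$. For $z\in F'$ and $j=j(z)$ we have $f_j(z)>0$ and $f_j(y_j)\ge0$. So the image $F''$ lies in $\Omega_1\setminus Q$. By concavity, $H\ge a+\eta T$ on $F''$.

Now apply Lemma (4.1) to $F''$, using all indices, with $X=K$, $\varphi=0$ and $g_j=f_j$. Let $G$ be the image. At each point of $G$ some $f_j$ exceeds $\eta\max_Kf_j$, which cannot happen on $(1-\eta)Q+\eta K$. Finally, $\operatorname{vol}G=(1-\eta)^{2n}\operatorname{vol}F'$. ∎

## 5. THE SIZE OF AN ACCURATE RELAXATION

**(5.1) THEOREM.** *For every $\delta\in(0,\frac12)$ there is a constant $c\in(0,1)$ with the following property. Let $\delta n\le m\le(1-\delta)n$, and let $M\in\{0,1\}^{m\times n}$ and $b\in\{0,1\}^m$ be uniformly random. With probability $1-o(1)$, for all $\varepsilon\in[1/n,1]$,*

(a) *every linear system in $\mathbb R^n$ defining an $\varepsilon$-accurate relaxation of $P(M,b)$ has at least $(c/\varepsilon)^{n/2}$ inequalities,*

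(b) *some such system has at most $(81/\varepsilon)^{n/2}$ inequalities.*

*Proof.* Write $P:=P(M,b)$. With probability $1-o(1)$ the matrix $M$ has rank $m$, and then $P\ne\emptyset$.

(a) Let
$$U':=\{z\in\Omega_2\mid H(z)\ge\alpha+A_1,\ z\notin(1-\eta)P+\eta K\}.$$
Recall that $c_3=100\eta$. By Lemma (3.3), $\mathbb E\operatorname{vol}U'\le e^{-50\eta n}(1+2\eta)^n(2\kappa)^n$. Markov's inequality and Lemma (3.2) show that, with probability $1-o(1)$,
$$\operatorname{vol}U\ge e^{-2\eta n}(2\kappa)^n,\qquad\operatorname{vol}U'\le e^{-25\eta n}(2\kappa)^n.\tag{5.2}$$
These conditions do not involve $\varepsilon$. Assume that they hold. We shall take $c\le\eta\kappa$, so only the case $\varepsilon\le\eta\kappa$ needs proof.

Let $Q$ be an $\varepsilon$-accurate relaxation with $N$ inequalities, and put $F:=U-\varepsilon\mathbf 1$. Then $F\subseteq\Omega_1$, and $H\ge a:=\alpha-w_+\varepsilon n$ on $F$. For $z\in U$ the vector $w:=w(z)/w_-$ lies in $[1,2]^n$. Since $B(z)\cap S=\emptyset$,
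$$w(z-\varepsilon\mathbf 1)\le wz-\varepsilon n<\min\{wx\mid x\in P\}-\varepsilon n,$$
where all products are scalar products with $w$. Hence $F\cap Q=\emptyset$.

Apply Lemma (4.2) with $T:=(w_+\varepsilon n+2A_1)/\eta$. The resulting set $G$ lies in $(1-\eta)\Omega_1+\eta\Omega_3\subseteq\Omega_2$. On $G$ we have
$$H\ge(1-\eta)(\alpha+2A_1)+\eta\alpha\ge\alpha+A_1.$$
As $P\subseteq Q$, it follows that $G\subseteq U'$. Now (5.2) and $(1-\eta)^{-2n}\le e^{4\eta n}$ give
$$N(\pi eT/n)^{n/2}\ge(e^{-2\eta n}-e^{-21\eta n})(2\kappa)^n.$$
Since $\varepsilon n\ge1$, we have $T=O(\varepsilon n)$, and (a) follows.

(b) This is Dudley's construction [4], which we include for completeness. The polytope $P$ lies in a ball of radius $\rho:=\sqrt n/2$. On the concentric sphere of radius $2\rho$ choose a $\theta$-net, where $\theta:=\rho\sqrt\varepsilon/2$, with at most $(1+4\rho/\theta)^n\le(81/\varepsilon)^{n/2}$ points. For a net point $q'$, let $y'$ be its nearest point in $P$ and let $u'$ be the unit vector in the direction $q'-y'$. Define $Q$ by the valid inequalities $u'(x-y')\le0$.

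Let $x\in Q\setminus P$. Write $x=y+du$, where $y$ is the nearest point of $P$, $d>0$ and $\|u\|=1$. The ray from $y$ in the direction $u$ meets the sphere at a point $q$. Take a net point $q'$ within $\theta$ of $q$.

The nearest point map and its difference from the identity are both nonexpansive. Therefore $\|y-y'\|\le\theta$ and $\|u-u'\|\le2\theta/\rho\le1$. Using $u(y'-y)\le0$, we get
$$d/2\le d\,u'u\le u'(y'-y)\le(u'-u)(y'-y)\le2\theta^2/\rho.$$
Thus $d\le\varepsilon\sqrt n/2$. Since $\|w\|\le2\sqrt n$ for $w\in[1,2]^n$, the relaxation $Q$ is $\varepsilon$-accurate. ∎

The additive error may equally be read as a relative error of order $\varepsilon$. The expected number of solutions with at most $pn/2$ ones is at most $e^{nh(p/2)}2^{-m}=o(1)$. So with probability $1-o(1)$ all the minima in question lie between $pn/2$ and $2n$.

## 6. FACETS OF $P(M)$ AND $P(mC_2,M,b)$

**(6.1) COROLLARY.** *Under the hypotheses of Theorem* (5.1), *with probability $1-o(1)$ each of $P(M,b)$, $P(M)$ and $P(mC_2,M,b)$ has at least $(cn)^{n/2}$ facets.*

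*Proof.* A given nonzero vector lies in the row space of $M$ with probability at most $2^{m-n}$. So with probability $1-o(1)$ the matroid has no cocircuit of size one or two, and $P(M)$ is full dimensional by [1, Theorem (4.1)]. By [1, Lemma (2.1)], $P(M,b)$ is congruent to $P(M)$ whenever it is nonempty.

Thus $P(M,b)$ and $P(mC_2,M,b)$ are full dimensional, and each is defined by one inequality per facet. Both are $(1/n)$-accurate relaxations. ∎

**(6.2) THEOREM.** *There is an absolute constant $c>0$ such that, for all but a fraction $o(1)$ of the binary matroids on $\{1,\dots,n\}$, the cycle polytope has at least $(cn)^{n/2}$ facets, and each of its vertices lies on at least $(cn/4)^{n/2}$ facets.*

*Proof.* Binary matroids of rank $m$ correspond bijectively to subspaces of $GF(2)^n$ of codimension $m$. The number of these lies between $2^{m(n-m)}$ and $4\cdot2^{m(n-m)}$. Hence almost all binary matroids have $n/3\le m\le2n/3$.

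For each such $m$, a random $m\times n$ matrix has full rank with probability $1-o(1)$, and its kernel is then uniformly distributed. The first assertion follows from Corollary (6.1) with $\delta=\frac13$. The second follows because there are at most $2^n$ vertices, and by [1, Corollary (3.2)] they all lie on equally many facets. ∎

So the reduction to a single vertex leaves superexponentially many facets to be described. We can also bound what is achievable with small coefficients.

**(6.3) COROLLARY.** *Let $Q_t$ be defined by all valid inequalities for $P(M,b)$ whose left-hand sides have integer coefficients of absolute value at most $t$. Under the hypotheses of Theorem* (5.1), *the following holds with probability $1-o(1)$. For every integer $t$ with $1\le t\le\sqrt{cn/10}$ there is a $w\in[1,2]^n$ such that*
$$\min\{wx\mid x\in Q_t\}<\min\{wx\mid x\in P(M,b)\}-\frac{cn}{10t^2}.$$

*Proof.* The polyhedron $Q_t$ is defined by at most $(2t+1)^n<(10t^2)^{n/2}$ inequalities. Apply Theorem (5.1)(a) with $\varepsilon=c/(10t^2)$. ∎

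The case $t=1$ includes the trivial and the cocircuit inequalities. Adding to them every valid inequality with coefficients bounded by a constant still leaves a constant relative error.

Finally, we note what has not been proved. Our constants deteriorate as $m/n$ approaches 0 or 1, and we make no claim for those ranks. Theorem (5.1) is sharp up to a factor $e^{O(n)}$ for $\varepsilon\ge1/n$, but it gives no upper bound for an exact description. The general bound for 0/1-polytopes is $O((n-2)!)$, see [7]. We do not know whether almost every cycle polytope has only $n^{(1/2+o(1))n}$ facets.
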